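\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exact sampling of variable-order subdiffusion\\ from the underlying Markov process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm is given that draws exact samples of the process behind the variable-order equation $\rho(x)\,{}^C_0D_t^{\alpha(x)}u=Qu$, with no discretization of space or time. The coefficients need only be measurable, with $\alpha$ in a known interval $[a,b]\subset(0,1)$ and $\rho$ between known positive constants. We assume an exact sampler for the transition law of the Markov process generated by $Q$, as is available for Brownian motion in any dimension. The expected number of calls to that sampler does not depend on $Q$, and hence not on the dimension or the stiffness. For constant $\rho$ it is at most $C(b)T^{(b-a)/(1-a)}$ at times $T\ge1$ and $C(b)T^{-(b-a)/(1-b)}$ at times $T\le1$. Lower bounds on finite Markov chains show that these powers are optimal in the worst case, that $C(b)$ must grow superexponentially in $1/(1-b)$, and that no bound independent of $Q$ exists when $a<b=1$. Under the assumptions of the algorithm we also obtain exact joint samples at finitely many times, and unbiased finite-variance estimators of the sensitivities with respect to $\alpha$, $\rho$ and $T$.
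\end{abstract}

\section{Introduction}

Transport through a medium whose traps vary from place to place is commonly modelled by a time-fractional equation with a space-dependent exponent \cite{CGS,Straka}. Such models behave quite differently from those of constant order. For example, particles can accumulate where the exponent is smallest \cite{FF,ST}. Monte Carlo methods are attractive here because they evaluate the solution at one point, need no stored history and run in parallel.

Centeno, Acebr\'on and Monteiro \cite{CAM} built such a method for linear systems with one exponent per node. Their random walk has Mittag-Leffler holding times and gives unbiased estimators of the solution and its sensitivities. When the system comes from a fractional PDE, they identify the spatial mesh as the one remaining source of bias. They also find that the cost of a walk is proportional to the stiffness of the matrix, which for a Laplacian is the square of the number of grid points per axis. The bias therefore vanishes only as the cost of each sample tends to infinity. The recent simulations of Han and McLean \cite{HM} use a lattice walk as well, and they report it to be expensive even at low resolution.

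For constant coefficients this difficulty does not arise. The process is then a Markov process run on an independent clock \cite{BM}, and the clock can be sampled exactly \cite{Kanter,KLM}. Exact methods now cover large classes of subordinators \cite{GLM} and their inverses at several times \cite{BCT}, and they lead to mesh-free solvers \cite{BCMT}. The time changes in these works are independent of the motion. With a variable exponent, the clock depends on the whole path and makes infinitely many jumps in each time interval. We know of no earlier exact sampler for variable-order subdiffusion in the continuum, even for a smooth exponent on the line.

In this paper we construct one. We treat the equation
\begin{equation}\label{eq:main}
\rho(x)\,{}^C_0D_t^{\alpha(x)}u(x,t)=Qu(x,t),\qquad u(x,0)=u_0(x),
\end{equation}
for measurable $\alpha$ with values in $[a,b]\subset(0,1)$ and measurable $\rho$ between positive constants, all bounds being known. The Markov process generated by $Q$ is arbitrary, provided its transition law can be sampled. One exact sample of the subdiffusion at time $T$ then takes on average at most $C(b)\Lambda$ samples of that law (Theorem~\ref{thm:exact}). The number $\Lambda$, defined in \eqref{eq:Lambda}, depends only on $T$ and the bounds on the coefficients. The same holds for each step of a joint sample at several times, with a constant that also depends on $a$ (Theorem~\ref{thm:joint}).

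The order $\Lambda$ cannot be improved, even for finite chains whose generator is known in advance (Theorem~\ref{thm:lower}). The condition $b<1$ is also needed: if nodes of classical order are mixed with fractional ones, the worst-case cost of any exact sampler is at least proportional to the stiffness. When only expected values and sensitivities are wanted, a simpler estimator with signed weights is available under the same assumptions (Theorem~\ref{thm:sens}).

The paper is arranged as follows. Section~\ref{sec:background} recalls the existing tools and shows why they do not directly give a sampler. Section~\ref{sec:prelim} defines the process and the cost model. Section~\ref{sec:method} contains the method and its analysis, Section~\ref{sec:cases} applies it to two test cases, and Section~\ref{sec:conclusion} concludes. The longer auxiliary proofs are in the appendix.

\section{Background}\label{sec:background}

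\subsection{Stochastic methods for fractional equations}

Let $Y$ be the Markov process generated by $Q$. If $\rho=1$ and $\alpha$ is constant, then $u(x,T)=\E_x\,u_0(Y_L)$, where $L=(T/S)^\alpha$ and $S$ is an independent positive $\alpha$-stable variable \cite{BM}. A single sample of $Y$ is enough.

If $Q$ is the generator of a finite chain, variable coefficients can be handled by following every jump. The walk moves as $Y$ does, and its holding time at node $i$ has the Mittag-Leffler law with Laplace transform
\begin{equation}\label{eq:holding}
\frac{|Q_{ii}|}{|Q_{ii}|+\rho_i z^{\alpha_i}} .
\end{equation}
This is the walk of \cite{CAM} for the matrix $\operatorname{diag}(\rho)^{-1}Q$. We want its position at time $T$ without its individual jumps.

\subsection{Poisson estimators and their sign}

For a Poisson process $\mathcal P$ with intensity measure $\lambda$ we use the Mecke formula and the product formula \cite[Chapters 3 and 4]{LP},
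\begin{equation}\label{eq:mecke}
\E\sum_{p\in\mathcal P}F(p,\mathcal P\setminus\{p\})=\int \E F(p,\mathcal P)\,\lambda(dp),
\qquad
\E\prod_{p\in\mathcal P}h(p)=\exp\int(h-1)\,d\lambda .
\end{equation}
The first holds for nonnegative or integrable $F$, and the second for finite $\lambda$ and bounded complex $h$. The second turns the exponential of a path integral into the mean of a finite product. This is the Poisson estimator \cite{BPRF}, and the same principle underlies the exact simulation of diffusions in \cite{BR}.

It is natural to apply this estimator in the Laplace domain and invert the transform. The result is unbiased, but it is signed. For example, take $\alpha=1/2$, $\rho=1$ and Poisson rate $\kappa$. The weight of the $(n+1)$-th point is the inverse transform of $\kappa^{-1}z^{-1/2}(1-z^{1/2}/\kappa)^n$. At $T=1$ the binomial theorem gives
\[
\frac{1}{\kappa}\sum_{j=0}^n\binom nj\frac{(-1/\kappa)^j}{\Gamma((1-j)/2)}
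=\frac{\mathsf H_n(\kappa)}{\sqrt\pi\,\kappa\,(2\kappa)^n},
\]
where $\mathsf H_n$ is the Hermite polynomial. For every $\kappa$, some of these weights are negative, so they are not probabilities. Signed estimators cannot be made nonnegative in general \cite{JT}, and the usual Bernoulli factories \cite{KO} start from bounded ones.

The example also suggests a remedy. The zeros of $\mathsf H_n$ lie below $\sqrt{2n+1}$, so the weights are positive until $n$ is about $\kappa^2/2$. We prove a statement of this kind for arbitrary sequences of exponents. Negative weights then occur only when the Poisson sample is abnormally large, and a correction of mean zero removes them.

\section{Mathematical preliminaries}\label{sec:prelim}

Let $Y$ be a time-homogeneous Markov process with c\`adl\`ag paths in a Polish space $\bm S$. Killing can be included through an absorbing state. The coefficients are Borel functions with known bounds
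\begin{equation}\label{eq:bounds}
0<a\le\alpha(x)\le b<1,\qquad 0<\rho_-\le\rho(x)\le\rho_+<\infty .
\end{equation}
We write $\ell=1/(1-b)$. A \emph{call} takes a state $x$ and a duration $h$, and returns a fresh sample $y$ of $Y_h$ given $Y_0=x$, together with $\alpha(y)$ and $\rho(y)$. Our algorithms have no other access to $Y$ or to the coefficients. These assumptions hold throughout, except in Theorem~\ref{thm:lower}(iii).

With principal powers on $\mathbb C\setminus(-\infty,0]$, put
\begin{equation}\label{eq:phi}
\phi(x,z)=\rho(x)z^{\alpha(x)}=\int_0^\infty\frac{z}{z+r}\,m(x,r)\,dr,
\qquad m(x,r)=\rho(x)\frac{\sin\pi\alpha(x)}{\pi}\,r^{\alpha(x)-1},
\end{equation}
and $\psi_t(z)=\int_0^t\phi(Y_s,z)\,ds$. Given $Y$, let $(s_i,r_i,\xi_i)$ be the points of a Poisson process on $(0,\infty)^3$ with intensity $m(Y_s,r)e^{-\xi}\,ds\,dr\,d\xi$. Define
\[
\sigma_t=\sum_{s_i\le t}\xi_i/r_i,\qquad L_T=\inf\{t:\sigma_t>T\},\qquad X_T=Y_{L_T}.
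\]
Then $\E(e^{-z\sigma_t}\mid Y)=e^{-\psi_t(z)}$, and $X$ is the variable-order subdiffusion studied in \cite{ST}. For a finite chain it is the walk with holding times \eqref{eq:holding}. For bounded Borel $u_0$, the function $u(x,T)=\E_x u_0(X_T)$ has Laplace transform
\[
\tilde u(x,z)=\frac1z\,\E_x\int_0^\infty\phi(Y_t,z)e^{-\psi_t(z)}u_0(Y_t)\,dt .
\]
This is the Feynman--Kac solution of $(\phi-Q)\tilde u=\phi u_0/z$, the transform of \eqref{eq:main}. As in \cite{KSY}, we understand \eqref{eq:main} through its Laplace transform.

The cost will be expressed through $w=\rho_-\min(T^{-a},T^{-b})$ and
\begin{equation}\label{eq:Lambda}
K=\max_{\gamma\in\{a,b\}}\frac{\rho_+T^{-\gamma}}{w},
\qquad
\Lambda=\Lambda(T)=\max_{\gamma\in\{a,b\}}\Big(\frac{\rho_+T^{-\gamma}}{w}\Big)^{1/(1-\gamma)} .
\end{equation}
Both expressions are monotone in $\gamma$, so these are also their maxima over $[a,b]$. If $\rho_-=\rho_+$, then
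\[
K=\max(T,1/T)^{b-a},\qquad
\Lambda=\begin{cases}T^{(b-a)/(1-a)},&T\ge1,\\ T^{-(b-a)/(1-b)},&T\le1.\end{cases}
\]
Replacing $Y_t$ by $Y_{t/w}$ and $\sigma_t$ by $\sigma_{t/w}/T$ replaces $\rho$ by $\rho T^{-\alpha}/w$. In the constructions and proofs we may therefore assume that
\begin{equation}\label{eq:normal}
T=1,\qquad 1\le\rho(x)\le\min\big(K,\Lambda^{1-\alpha(x)}\big),
\end{equation}
where $K$ and $\Lambda$ keep their original values.

For $\vartheta\in(\pi/2,\pi)$, let $\mathcal C_\vartheta$ be the contour that comes in along $\arg z=-\vartheta$, follows the unit circle through $z=1$, and leaves along $\arg z=\vartheta$. We write
\[
\langle g\rangle=\frac1{2\pi i}\int_{\mathcal C_\vartheta}e^z g(z)\,\frac{dz}{z}.
\]
If $g$ is analytic in the slit plane and grows at most like $e^{C|z|^b}$ in closed sectors, this does not depend on $\vartheta$. Hankel's formula gives $\langle z^\gamma\rangle=1/\Gamma(1-\gamma)$.

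We use the following inversion theorem \cite[Theorem 2.6.1]{ABHN}. Suppose that a bounded right-continuous function $v$ has Laplace transform $g(z)/z$, with $g$ bounded and analytic in a sector of half-angle greater than $\pi/2$. Then $v$ is continuous on $(0,\infty)$, and $v(1)=\langle g\rangle$ for every contour $\mathcal C_\vartheta$ inside that sector.

\begin{lemma}\label{lem:density}
Given $Y$, the variable $L_1$ has density $f(t)=\langle\phi(Y_t,\cdot)\,e^{-\psi_t}\rangle$.
\end{lemma}

\begin{proof}
The conditional distribution function of $\sigma_t$ has transform $e^{-\psi_t(z)}/z$, and $\Re\psi_t\ge0$ for $|\arg z|<\min(\pi,\pi/(2b))$. Hence $\sigma_t$ has no atom at $1$, and $\PP(L_1>t\mid Y)=\PP(\sigma_t\le1\mid Y)=\langle e^{-\psi_t}\rangle$. This is at most $e^{1-\psi_t(1)}$, so $L_1$ is finite. Now insert $e^{-\psi_t}=1-\int_0^t\phi(Y_s,\cdot)e^{-\psi_s}ds$ and apply Fubini's theorem.
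\end{proof}

\section{Description of the stochastic method}\label{sec:method}

\subsection{Sign and size of the weights}

Fix an integer $k\ge2$, and numbers $\gamma_j\in(0,1)$ and $c_j>0$ such that
\begin{equation}\label{eq:small}
c_jk^{\gamma_j}\le\tfrac12\quad\text{for all }j .
\end{equation}
Let $\Pi_n(z)=\prod_{j=1}^n(1-c_jz^{\gamma_j})$. Let $\Theta_r(z)=r/(z+r)$ for $0<r<\infty$, and $\Theta_\infty=1$. The factor $\Theta_r$ is needed only for sampling at several times.

The next lemma is the main analytic step. Its proof moves the contour to a curve on which the integrand is real, as in the Zolotarev--Kanter formula for stable laws \cite{Zolotarev,Kanter}. The construction of the curve follows an argument of Biane \cite{Biane} from free probability.

\begin{lemma}\label{lem:positive}
Assume \eqref{eq:small}, and let $0\le n<k$, $r\in(0,\infty]$, $r'\ge0$ and $\gamma\in(0,1)$. Then
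\[
0\le\Big\langle\frac{z}{z+r'}\,\Theta_r\Pi_n\Big\rangle\le e\,\Pi_n(1),
\qquad
\langle z^\gamma\Theta_r\Pi_n\rangle\ge0 .
\]
\end{lemma}

\begin{proof}
On $\mathcal C_{3\pi/4}$ we have
\begin{equation}\label{eq:away}
|z+r'|\ge\cos(3\pi/8)\,(|z|+r')\ge(1+r')/3 .
\end{equation}
So the second claim follows from the first by \eqref{eq:phi} and Fubini's theorem. For $n=0$ the first bracket equals $\E(e^{-r'(1-\xi/r)};\,\xi\le r)$ with $\xi$ standard exponential, and it lies in $[0,1]$. Assume $n\ge1$.

\emph{The phase.} In the upper half-plane put
\[
\Psi(z)=\log(1+z/r)-\sum_{j=1}^n\log(1-c_jz^{\gamma_j}),\qquad \Phi(z)=z-\Psi(z).
\]
The function $G=e^z\Theta_r\Pi_n$ equals $e^\Phi$ there. Since $z^{\gamma_j}$ lies in the upper half-plane, $0<\Im\Psi<(n+1)\pi$. A bounded harmonic function is the Poisson integral of its boundary values. Hence, for some bounded $\chi\ge0$ and $z=x+iy$,
\begin{equation}\label{eq:poisson}
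J(x,y):=\frac{\Im\Psi(z)}{y}=\int_\R\frac{\chi(v)\,dv}{(v-x)^2+y^2},
\qquad
\Psi'(z)=\int_\R\frac{\chi(v)\,dv}{(v-z)^2}.
\end{equation}
By \eqref{eq:small}, $\Psi$ is real and analytic on an open interval containing $(0,k]$, so $\chi$ vanishes there. On that interval $\Psi'(x)=J(x,0)$ is convex. It tends to $\infty$ as $x\downarrow0$, because $\gamma_1<1$, and
\[
\Psi'(k)=\frac1{k+r}+\frac1k\sum_{j=1}^n\frac{\gamma_jc_jk^{\gamma_j}}{1-c_jk^{\gamma_j}}<\frac{n+1}{k}\le1 .
\]
Thus there is $x_0\in(0,k)$ with $\Psi'>1$ on $(0,x_0)$ and $\Psi'<1$ on $(x_0,k]$. In particular $x_0$ minimizes $G$ on $(0,k]$, and $G(x_0)\le G(1)\le e\,\Pi_n(1)$.

\emph{The curve.} For each $x$, the function $J(x,y)$ decreases strictly to $0$ as $y$ increases. For $0<x<x_0$ we have $J(x,0+)>1$. For $x\le0$ we have $J(x,0+)=\infty$, as the term $j=1$ of $\Psi$ shows. So each $x<x_0$ has a unique $y(x)>0$ with $J(x,y(x))=1$. This function is smooth by the implicit function theorem, and it is bounded by $(n+1)\pi$. It tends to $0$ as $x\uparrow x_0$, because $J(x_0,y)<1$ for $y>0$.

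On the curve $z(x)=x+iy(x)$ the phase $\Phi$ is real. By \eqref{eq:poisson} we have $\Re\Psi'<J=1$ there, so $\Re\Phi'>0$. The derivative $\frac{d}{dx}\Phi(z(x))=\Phi'\cdot(1+iy')$ is real. Dividing by $\Phi'$ and taking real parts shows that it equals $|\Phi'|^2/\Re\Phi'>0$. Hence $G(z(x))$ increases from $0$ to $G(x_0)$ as $x$ runs from $-\infty$ to $x_0$.

\emph{The integral.} In the slit plane let $F(z)=\int_1^z\log(\zeta+r')G'(\zeta)\,d\zeta$, which is real on $(0,\infty)$. Let $F_\infty$ be its limit along the ray $\arg z=3\pi/4$. Integration by parts and conjugate symmetry show that the bracket equals $-\pi^{-1}\Im F_\infty$. As $x\to-\infty$, the function $F'$ is exponentially small on the vertical segment from $z(x)$ to that ray, so $F(z(x))\to F_\infty$. As $x\uparrow x_0$, we have $\Im F(z(x))\to0$. Since $G$ is real on the curve,
\[
\Big\langle\frac{z}{z+r'}\,\Theta_r\Pi_n\Big\rangle
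=\frac1\pi\int_{-\infty}^{x_0}\arg\big(z(x)+r'\big)\,dG(z(x)).
\]
The argument lies in $(0,\pi)$, so the right side lies in $[0,G(x_0)]$.
\end{proof}

For longer products a rough bound is enough.

\begin{lemma}\label{lem:size}
Assume \eqref{eq:small}. If $N\ge k$ and $0\le n<N$, then
\[
\frac1{2\pi}\int_{\mathcal C_{3\pi/4}}|e^z\Pi_n(z)|\,|dz|\le3\Big(\frac{3N}{2k}\Big)^N .
\]
\end{lemma}

\begin{proof}
Each factor of $\Pi_n$ has modulus at most $\frac32\max(1,|z|/k)\le\frac{3N}{2k}\max(1,|z|/N)$. After dividing by $(3N/2k)^N$, the arc contributes at most $3e/4$. The rays contribute at most
\[
\frac1\pi\int_0^\infty e^{-y/\sqrt2}\big(1+(y/N)^{N-1}\big)\,dy
=\frac1\pi\Big(\sqrt2+2^{N/2}\frac{(N-1)!}{N^{N-1}}\Big)\le\frac{2\sqrt2}{\pi},
\]
because $(N-1)!\le(N/2)^{N-1}$. The sum of the two bounds is less than $3$.
\end{proof}

\subsection{Stochastic representation of the solution}

Assume \eqref{eq:normal}. Let $H$ be exponential with mean $2$ and independent of $Y$, and set
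\begin{equation}\label{eq:param}
k=\big\lceil\Lambda\,(24\max(H,1))^{\ell}\big\rceil,\quad
\kappa=2\Lambda^{1-b}k^b,\quad
\beta=\frac{\kappa}{\kappa-1/2},\quad
\mu=(\kappa-\tfrac12)H .
\end{equation}
These definitions give
\begin{equation}\label{eq:facts}
k\ge24\ell,\qquad 1<\beta\le\tfrac43,\qquad \max(\kappa,\mu)\le\frac k{12},\qquad
\rho(x)k^{\alpha(x)}\le\Lambda(k/\Lambda)^{\alpha(x)}\le\frac\kappa2 .
\end{equation}
Let $t_1<\dots<t_N$ be the points of a Poisson process of rate $\kappa-1/2$ on $[0,H]$, also independent of $Y$. Given $H$, the number $N$ has probabilities $q_N=e^{-\mu}\mu^N/N!$. Put
\[
x_j=Y_{t_j},\qquad \gamma_j=\alpha(x_j),\qquad c_j=\rho(x_j)/\kappa .
\]
Then \eqref{eq:small} holds and $1/\kappa\le c_j\le1/2$. The signed weights are
\begin{equation}\label{eq:p}
p_n=\beta^n\langle c_nz^{\gamma_n}\Pi_{n-1}\rangle=\beta^n\big(\langle\Pi_{n-1}\rangle-\langle\Pi_n\rangle\big).
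\end{equation}
To correct them, define
\[
B_N=3\Big(\frac{2N}{k}\Big)^N,\qquad
\delta=\sum_{N\ge k}\frac{\mu^{N-1}B_N}{(N-1)!},\qquad
M_N=\begin{cases}4,&N<k,\\ NB_N,&N\ge k,\end{cases}
\]
and, for $1\le n\le N$,
\begin{equation}\label{eq:omega}
\omega_n=\begin{cases}
p_1-\delta c_1,&N=1,\\
p_n,&1<N<k,\\
p_n+B_Nc_n,&N\ge k .
\end{cases}
\end{equation}
The correction adds mass to the samples with very many points and takes it from the samples with one point.

\begin{theorem}\label{thm:rep}
The weights satisfy $\omega_n\ge0$ and $\omega_1+\dots+\omega_N\le M_N$. For every bounded Borel function $g$,
\begin{equation}\label{eq:rep}
\E\Big(\sum_{n=1}^N\omega_n\,g(t_n)\,\Big|\,Y\Big)=\E\big(g(L_1)\mid Y\big).
\end{equation}
In particular, $u(x,1)=\E_x\sum_{n\le N}\omega_nu_0(x_n)$.
\end{theorem}

\begin{proof}
Let $N\ge k$ and $j\in\{1,2\}$. By \eqref{eq:facts} and $N!\ge(N/e)^N$,
\begin{equation}\label{eq:term}
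\frac{\mu^{N-j}B_N}{N!}\le3\Big(\frac{12}{k}\Big)^j\Big(\frac e6\Big)^N\le3\cdot2^{-N}.
\end{equation}
Since $k\ge24$, it follows that
\begin{equation}\label{eq:tail}
\sum_{N\ge k}N^2\,\frac{\mu^{N-j}B_N}{N!}\le6(k^2+2k+3)2^{-k}\le2^{-k/2}.
\end{equation}

\emph{Bounds for $N<k$.} Lemma~\ref{lem:positive} gives $p_n\ge0$. By \eqref{eq:tail} we have $\delta\le2^{-12\ell}\le1-b$, whereas $p_1=\beta c_1/\Gamma(1-\gamma_1)\ge(1-b)c_1$. So the weight for $N=1$ is nonnegative too. The same lemma shows that $W_n=\langle\Pi_n\rangle$ lies in $[0,e(1-1/\kappa)^n]$. Summing by parts and using $\beta(1-1/\kappa)=2-\beta$, we get
\begin{equation}\label{eq:sum}
\sum_{n=1}^Np_n=\beta W_0+(\beta-1)\sum_{n=1}^{N-1}\beta^nW_n-\beta^NW_N
\le\beta+e(2-\beta)\le1+e<4 .
\end{equation}

\emph{Bounds for $N\ge k$.} On the contour $|z^{\gamma_n-1}|\le1$. Lemma~\ref{lem:size} and $\beta\le4/3$ therefore give $|p_n|\le B_Nc_n$. Hence $0\le\omega_n\le2B_Nc_n\le B_N$.

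\emph{The mean.} Condition on $H$ and $Y$. The Poisson rate is $\kappa/\beta$, so \eqref{eq:mecke} gives, for each $z$,
\[
\E\sum_{n=1}^N g(t_n)\,\beta c_nz^{\gamma_n}\prod_{j<n}\beta(1-c_jz^{\gamma_j})
=\int_0^Hg(t)\,\phi(Y_t,z)\,e^{t/2-\psi_t(z)}\,dt .
\]
The same calculation with absolute values gives a bound $Ce^{C|z|^b}$ on the contour, with $C$ depending on $H$. Since $b<1$, we may apply $\langle\cdot\rangle$ under the expectation. Thus $\sum_np_ng(t_n)$ has conditional mean $\int_0^He^{t/2}g(t)f(t)\,dt$, with $f$ as in Lemma~\ref{lem:density}.

Given $N$ as well, the unordered points are independent and uniform on $[0,H]$. So $\sum_nc_ng(t_n)$ has mean $NI$, where $I=(\kappa H)^{-1}\int_0^H\rho(Y_t)g(t)\,dt$. The correction in \eqref{eq:omega} therefore has mean
\[
I\Big(\sum_{N\ge k}q_NNB_N-q_1\delta\Big)=0 .
\]
Finally take $g\ge0$, average over $H$, and use $\PP(H>t)=e^{-t/2}$. This proves \eqref{eq:rep} for $g\ge0$, and linearity gives the general case. The argument holds for each fixed path, so we may take $g(t)=u_0(Y_t)$.
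\end{proof}

\begin{remark}
Theorem~\ref{thm:rep} plays the part of the subordination formula for variable coefficients. It writes the solution operator of \eqref{eq:main} as a positive mixture of finite compositions of classical transition kernels. The weights depend on the visited states only through the values of $\alpha$ and $\rho$.
\end{remark}

\subsection{Implementation}

Since the weights are nonnegative and their sum has a known bound, they can be used for rejection sampling. Algorithm~\ref{alg} is written in the units \eqref{eq:normal}. In the original units, each duration is divided by $w$ and each value of $\rho$ is multiplied by $T^{-\alpha}/w$.

\begin{algorithm}[ht]
\caption{Exact sample of $X_1$ started at $x$}\label{alg}
\begin{algorithmic}[1]
\Loop
\State Draw $H$ exponential with mean $2$ and compute the parameters \eqref{eq:param}.
\State Choose each $N\ge1$ with probability $q_NM_N/5$. If none is chosen, start a new pass.
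\State Draw $N$ uniform points in $[0,H]$ and sort them as $t_1<\dots<t_N$.
\State $t_0\gets0$, $x_0\gets x$
\For{$n=1:N$}
\State Obtain $x_n$, $\gamma_n$, $c_n$ by a call from $x_{n-1}$ with duration $t_n-t_{n-1}$.
\EndFor
\State Draw $U$ uniform on $(0,M_N)$.
\State If $\omega_1+\dots+\omega_n>U$ for some $n\le N$, \Return $x_n$ for the least such $n$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
For every Markov process $Y$ as in Section~\ref{sec:prelim}, all Borel coefficients satisfying \eqref{eq:bounds} and every $T>0$, the output of Algorithm~\ref{alg} has exactly the law of $X_T$. Each pass succeeds with probability $1/5$. The number of calls has finite moments of all orders, and its mean is at most
\[
48^{\ell}\,\Gamma(1+\ell)\,\Lambda .
\]
The remaining work takes on average at most $C(b)\Lambda^3$ operations, if real arithmetic, elementary functions and uniform variates have unit cost.
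\end{theorem}

\begin{proof}
Step 3 is well defined, because $\sum_{N\ge1}q_NM_N\le4+q_1\delta\le5$. By Theorem~\ref{thm:rep}, step 10 selects $n$ with probability $\omega_n/M_N$. The factors $M_N$ cancel, so a pass returns a point of a Borel set $A$ with probability
\[
\tfrac15\,\E_x\sum_{n\le N}\omega_n\mathbf 1_A(x_n)=\tfrac15\,\PP_x(X_1\in A),
\]
where the expectation is the one in Theorem~\ref{thm:rep}. The passes are independent, which proves the first two claims.

Given $H$, a pass makes on average $\frac15\sum_NNq_NM_N\le(4\mu+1)/5$ calls, by \eqref{eq:tail}. By Wald's identity, the total has mean at most
\[
4\,\E\mu+1\le\tfrac13\E k+1\le\tfrac43+\tfrac13\,24^\ell\big(1+2^\ell\Gamma(1+\ell)\big)\Lambda\le48^\ell\Gamma(1+\ell)\Lambda .
\]
By \eqref{eq:term}, the $p$-th moment of the number of calls in one pass is at most $\E k^p+C(p)\le C(b,p)\Lambda^p$. The number of passes is geometric, so the total has all moments. The arithmetic is counted in Appendix~\ref{app:arith}.
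\end{proof}

The process $X$ is not Markovian, so restarting Algorithm~\ref{alg} from its output does not produce a trajectory. One extra coordinate is enough to repair this.

\begin{theorem}\label{thm:joint}
Under the assumptions of Theorem~\ref{thm:exact}, and for any $0=T_0<T_1<\dots<T_j$, the vector $(X_{T_1},\dots,X_{T_j})$ can be sampled exactly with an expected number of calls at most
\[
C(a,b)\sum_{i=1}^j\Lambda(T_i-T_{i-1}).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:joint}.
\end{proof}

\subsection{Time complexity of exact sampling}

For the lower bounds we give the algorithm more freedom. It knows a finite generator $Q$, the time $T$ and the bounds on the coefficients. It may use any amount of computation and randomness, and it pays only for the number $\mathcal N$ of nodes at which it reads $(\alpha_i,\rho_i)$. We call it \emph{exact} if its output has the law of $X_T$ for all coefficients within the bounds. Each call reads one node, so Theorem~\ref{thm:exact} is an upper bound in this model as well.

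The hard instances are birth chains on $\{0,\dots,n\}$. They start at $0$, move from $i$ to $i+1$ at a constant rate, and stop at $n$. When $\alpha_i=1$, the holding time is still defined by \eqref{eq:holding}.

\begin{theorem}\label{thm:lower}
In each case below there are a birth chain on $\{0,\dots,n\}$ and a constant choice of coefficients on which every exact algorithm obeys the stated bound.
\begin{enumerate}
\item[(i)] Under \eqref{eq:bounds}, for every $T>0$ and $n\ge\Lambda$, we have $\E\mathcal N\ge\frac12\,32^{-\ell}\Lambda-1$.
\item[(ii)] Assume \eqref{eq:bounds} with $T=\rho_-=\rho_+=1$, so that $\Lambda=1$. For every $A>1$ and $n\ge8A^\ell$, we have $\E\mathcal N\ge cA^\ell-1$, where $c>0$ depends only on $a$ and $A$.
\item[(iii)] Let $0<a<b=1$ and $T>0$. For every $n$, we have $\E\mathcal N\ge cn-1$, where $c>0$ does not depend on $n$. The birth rate is proportional to $n$.
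\end{enumerate}
\end{theorem}

\begin{proof}
Rescale to $T=1$ as in Section~\ref{sec:prelim}. In each case we choose two admissible pairs of coefficients, called slow and fast, with symbols $\phi_0(z)$ and $\phi_1(z)$. We also choose a birth rate $\lambda=n/t$ and a number $z>0$ such that
\begin{equation}\label{eq:choice}
8z/t\le\phi_1(z)\le\lambda .
\end{equation}
Let $p$ be the probability that $X_1=n$ when all nodes are slow. We first show that $\E\mathcal N\ge pz-1$ on this input.

Consider a random input in which the nodes are independently slow or fast, each with probability $1/2$. The $n$ holding times are then independent, with Laplace transform at $z$ at most
\[
\frac12+\frac12\,\frac{\lambda}{\lambda+\phi_1(z)}\le1-\frac{\phi_1(z)}{4\lambda}.
\]
The walk is at $n$ at time $1$ only if their sum is at most $1$. By Markov's inequality and \eqref{eq:choice}, this has probability at most $\exp(z-t\phi_1(z)/4)\le e^{-z}$.

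Run the algorithm on the slow input and on the random input with the same internal randomness. With conditional probability $2^{-\mathcal N}$, all nodes read in the first run are slow in the second input, and then the two runs coincide. Exactness gives
\[
\E\big(2^{-\mathcal N};\ \text{the first run returns }n\big)\le e^{-z}.
\]
By Jensen's inequality the left side is at least $p\,2^{-\E\mathcal N/p}$. Hence $\E\mathcal N\ge pz/\log2-p\log_2(1/p)\ge pz-1$.

It remains to make the choices. Let $\tau$ be the time at which $Y$ reaches $n$. Then $\E\tau=t$ and $p=\PP(\sigma_\tau\le1)$, where $\sigma$ is an independent subordinator with exponent $\phi_0$.

(i) By \eqref{eq:Lambda} there are admissible pairs with $\phi_0(1)=1$ and $\phi_1(z)=\Lambda^{1-\gamma}z^\gamma$, where $\gamma\in\{a,b\}$. Take $t=1/4$ and $z=32^{-\ell}\Lambda$. Then $32z\le\phi_1(z)\le\Lambda\le4n$, which is \eqref{eq:choice}. Moreover
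\[
1-p\le\frac{\E(1-e^{-\sigma_\tau})}{1-e^{-1}}=\frac{\E(1-e^{-\tau})}{1-e^{-1}}\le\frac{1/4}{1-e^{-1}}<\frac12 .
\]

In (ii) and (iii) the slow pair has order $a$. Then $p\ge\frac12\PP(\sigma_{2t}\le1)>0$, because $\PP(\tau\le2t)\ge1/2$ and a positive stable law charges every interval $(0,\varepsilon)$. For (ii), take $\phi_1(z)=z^b$, $t=8A$ and $z=A^\ell$. For (iii), the fast pair has $\phi_1(z)=w_1z$ for some $w_1>0$, and we take $t=8/w_1$ and $z=n/8$. In both cases \eqref{eq:choice} holds.
\end{proof}

Theorems~\ref{thm:exact} and~\ref{thm:lower}(i) show that, for fixed $b$, the worst-case cost of one exact sample has order $\Lambda$ as $\Lambda\to\infty$. By (ii), the constant must grow faster than every exponential in $\ell$. By (iii), the linear dependence on the stiffness observed in \cite{CAM} cannot be removed from exact sampling once classical nodes are allowed.

\subsection{Stochastic representation for the derivatives}

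Signed weights do no harm when only expected values are needed. The next estimator combines standard tools: a random point on the contour, the Poisson estimator and random termination. It gives mesh-free versions of the sensitivities to $\alpha$ and $T$ in \cite{CAM}, and of the sensitivity to a scaling of the rows of the matrix.

\begin{theorem}\label{thm:sens}
Under the assumptions of Theorem~\ref{thm:exact}, let $u_0$ and $\eta$ be Borel functions bounded by $1$ in absolute value. A single walk gives unbiased estimators of
\[
u(x,T),\qquad T\,\partial_Tu(x,T),\qquad
\partial_hu(x,T;\alpha+h\eta)\big|_{h=0},\qquad
\partial_hu(x,T;\rho e^{h\eta})\big|_{h=0}.
\]
The walk stores one state and a fixed number of scalars, and it makes on average at most $C\ell^3K$ calls. Each estimator has second moment at most $C\ell^6(1+|\log T|)^2$. The constant $C$ is absolute.
\end{theorem}

\begin{proof}
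See Appendix~\ref{app:sens}.
\end{proof}

\begin{remark}
For constant $\rho$, $a<b$ and large $T$, this estimator uses of the order of $T^{b-a}$ calls. An exact sample needs of the order of $T^{(b-a)/(1-a)}$ in the worst case. Exact sampling is thus strictly harder than unbiased estimation of $u$ with bounded variance.
\end{remark}

\section{Test cases}\label{sec:cases}

We describe two problems for which a call is elementary. The costs below follow from the theorems. No numerical experiments are reported.

\subsection{The fractional heat equation}

Consider ${}^C_0D_t^{\alpha(x)}u=\rho(x)^{-1}\Delta u$ on $\R^d$, under \eqref{eq:bounds}. A call with duration $h$ adds a centred Gaussian vector with covariance $2hI$ and evaluates the coefficients once. On a box with Neumann conditions, each coordinate is then folded back by reflection. An exact sample therefore takes on average at most $C(b)\Lambda$ evaluations of the coefficients and $C(b)\,d\Lambda$ Gaussian variates. The exponent and the diffusivity may jump across arbitrary measurable sets.

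The average of $u_0$ over $N_s$ independent samples is unbiased for the solution of the PDE itself. Its mean square error is at most $\|u_0\|_\infty^2/N_s$.

\subsection{Finite-difference Laplacians}

Let $Q$ be the $(2d+1)$-point Laplacian on the unit cube, with $n_x$ cells per axis and periodic or reflecting boundaries. The increment of each coordinate is a difference of two Poisson variables, wrapped or folded into the grid. Poisson variables can be drawn in expected time bounded uniformly in their mean \cite[Chapter X]{Devroye}, so a call costs $\mathcal O(d)$. For $\rho=1$ and $T\ge1$, the bound in \cite{CAM} is $\mathcal O(d\,n_x^2\,T^b)$ jumps per walk. Algorithm~\ref{alg} produces the same law at time $T$ with at most $C(b)T^{(b-a)/(1-a)}$ calls on average, for every $n_x$.

\section{Conclusion}\label{sec:conclusion}

Under the bounds \eqref{eq:bounds}, variable-order subdiffusion can be sampled exactly whenever its underlying Markov process can. The number of calls depends only on the time and on the range of the coefficients, and for a single time we have found its worst-case order. In this setting the method removes both the spatial bias and the dependence on stiffness of lattice random walks.

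There are three limitations. First, the constant in Theorem~\ref{thm:exact} is large: it is $4608$ at $b=1/2$ and exceeds $10^{14}$ at $b=0.85$. We have not optimized it, although Theorem~\ref{thm:lower}(ii) shows that rapid growth is unavoidable for a general exact sampler. For $b$ near $1$, Theorem~\ref{thm:sens} is the better tool, since its constants are polynomial in $\ell$. Second, the lower bounds use birth chains, and a smaller order may be possible for Brownian motion. Third, the method needs an exact sampler for $Y$. We do not provide one for general elliptic operators or curved boundaries.

\begin{appendices}
\section{Proofs}

\subsection{Evaluation of the weights}\label{app:arith}

The comparisons in Algorithm~\ref{alg} can be decided exactly from approximations with known error. Deforming the contour to the parabola $z=(1+iy)^2$ gives
\[
\langle\Pi_n\rangle=\frac1\pi\int_\R e^{(1+iy)^2}\,\Pi_n\big((1+iy)^2\big)\,\frac{dy}{1+iy}.
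\]
The integrand is analytic for $|\Im y|\le1/2$. There each factor of $\Pi_n$ has modulus at most $3+(\Re y)^2$. For $n\le N$, the integrand is therefore bounded by $\exp\big(CN\log(N+1)-(\Re y)^2/2\big)$.

For an integrand that is analytic and decays uniformly in this strip, the trapezoidal rule with step $h$ has error at most $2M/(e^{\pi/h}-1)$, where $M$ bounds its $L^1$ norm on horizontal lines \cite[Theorem 5.1]{TW}. Put $P=p+N\log(N+1)$. A step of order $1/P$ and truncation at $|y|$ of order $\sqrt P$ give all partial sums of the weights \eqref{eq:p} within $2^{-p}$. This takes $\mathcal O(NP^{3/2})$ operations. By \eqref{eq:term}, the number $\delta$ and the cumulative probabilities in step 3 are obtained to the same accuracy in $\mathcal O(k+p)$ operations.

We increase $p$ until the comparisons are decided. The variable $U$ has density at most $1/4$ and is compared with $N$ thresholds, so precision $p$ fails with probability $\mathcal O(N2^{-p})$. Summing over $p$ gives an expected cost $\mathcal O(N^3+k^2)$, and step 3 is handled in the same way. The moment bounds in the proof of Theorem~\ref{thm:exact} and Wald's identity now give $C(b)\Lambda^3$. \qed

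\subsection{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

\emph{A Markov extension.} For $r\in(0,\infty]$, start the process from $(x,r)$ by using the delayed clock $D_t=\xi_0/r+\sigma_t$, where $\xi_0$ is an independent standard exponential variable. The case $r=\infty$ is the original process. Let $R_T$ be the rate $r_i$ of the jump that carries the clock over $T$, and let $R_T=r$ if $\xi_0/r>T$. Under the rescaling that leads to \eqref{eq:normal}, all rates are multiplied by $T$, so we again take $T=1$.

With probability $e^{-r}$ the delay has not ended and the pair remains at $(x,r)$. By the Mecke formula, given $Y$, the crossing is made by a jump at time $t$ with rate $r'$ with density
\[
f(t,r')=m(Y_t,r')\,\E\big(e^{-r'(1-D_t)};\,D_t\le1\mid Y\big)
=m(Y_t,r')\Big\langle\frac{z}{z+r'}\,\Theta_re^{-\psi_t}\Big\rangle .
\]
The second equality is Laplace inversion. By \eqref{eq:phi}, integrating in $r'$ gives $-\partial_t\langle\Theta_re^{-\psi_t}\rangle$, whose integral in $t$ is $1-e^{-r}$. So these cases have total probability one.

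In the same application of the Mecke formula, the part of the jump beyond level $1$ is exponential with rate $r'$ and independent of the past. The points after $t$ still form a Poisson process given $Y$, and $Y$ is Markov at the fixed time $t$. Hence the process restarts from $(Y_t,r')$, and $(X,R)$ is a time-homogeneous Markov process. It is enough to sample one transition with at most $C(a,b)\Lambda$ calls on average.

\emph{The weights.} In \eqref{eq:param}, replace $k$ by $\max(k,k_0)$, where $k_0=k_0(a,b)$ is such that $3k2^{-k/2}\le a(1-b)$ for all $k\ge k_0$. The bounds \eqref{eq:facts}, \eqref{eq:term} and \eqref{eq:tail} remain valid. Define functions of $r'>0$ by
\[
p_n(r')=\beta^n\,\frac{m(x_n,r')}{\kappa}\Big\langle\frac{z}{z+r'}\,\Theta_r\Pi_{n-1}\Big\rangle,
\qquad
\lambda_n(r')=\frac{m(x_n,r')\,\Theta_r(1)}{\kappa\,(1+r')} .
\]
Then $\int\lambda_n\le c_n\le1/2$. As in Theorem~\ref{thm:rep}, given $H$ and $Y$, the random measure that places the density $p_n(r')$ at time $t_n$ has mean density $e^{t/2}f(t,r')$ on $\{t\le H\}$. We need three estimates.

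First, if $N<k$, then $p_n\ge0$ by Lemma~\ref{lem:positive}. The calculation \eqref{eq:sum} with $W_n=\langle\Theta_r\Pi_n\rangle$ gives $\sum_n\int p_n\le4$.

Second, if $N\ge k$, then $|p_n|\le9B_N\lambda_n$ by Lemma~\ref{lem:size} and \eqref{eq:away}. We still have $p_1\ge0$.

Third,
\begin{equation}\label{eq:p2}
p_2\ge\frac{a(1-b)}{4\kappa}\,\lambda_2 .
\end{equation}
To prove this, let $v$ be the function with Laplace transform $\Theta_r(z)/(z+r')$, extended by zero to negative arguments. Thus $v(y)=ry\int_0^1e^{-y(sr+(1-s)r')}ds$ for finite $r$, and $v(y)=e^{-r'y}$ for $r=\infty$. In both cases $v(y)/y$ is nonincreasing, so $v(y)-yv(1)\ge0$ on $(0,1]$. Put $\nu(y)=\gamma_1y^{-1-\gamma_1}/\Gamma(1-\gamma_1)$. The bracket in $p_2$ equals $v(1)-c_1D^{\gamma_1}v(1)$, where $D^{\gamma_1}$ is the Riemann--Liouville derivative. In Marchaud's form,
\begin{align*}
D^{\gamma_1}v(1)&=\int_0^\infty\big(v(1)-v(1-y)\big)\nu(y)\,dy\\
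&=v(1)\int_0^\infty\min(y,1)\,\nu(y)\,dy-\int_0^1\big(v(y)-yv(1)\big)\nu(1-y)\,dy\\
&\le v(1)\Big(\frac1{\Gamma(2-\gamma_1)}+\frac{\nu(1)}2\Big)-\nu(1)\int_0^1v
\;\le\;2v(1)-\nu(1)\int_0^1v .
\end{align*}
Since $c_1\le1/2$, the bracket is at least $c_1\nu(1)\int_0^1v$. Now $c_1\ge1/\kappa$, $\nu(1)\ge a(1-b)$, and
\[
\int_0^1v\ge(1-e^{-r/2})\,\frac{1-e^{-r'/2}}{r'}\ge\frac{\Theta_r(1)}{4(1+r')} .
\]
This proves \eqref{eq:p2}.

\emph{The correction.} If $N\ge k$, add $9(n-1)B_N\lambda_n$ to $p_n$. If $N=2$, subtract $\delta'\lambda_2$ from $p_2$, where
\[
\delta'=9\sum_{N\ge k}\frac{\mu^{N-2}B_N}{(N-2)!}\le9\cdot2^{-k/2}\le\frac{a(1-b)}{4\kappa}.
\]
Here we used \eqref{eq:tail}, $\kappa\le k/12$ and the choice of $k_0$. By the three estimates, the corrected weights $\omega_n(r')$ are nonnegative.

The correction has mean zero. Indeed, for any function $F$, the sum $\sum_n(n-1)F(t_n)$ adds the value of $F$ at the later point of each pair of points. Given $N$, its mean is $\binom N2$ times its mean for $N=2$. The two corrections cancel because $\sum_{N\ge k}9B_Nq_N\binom N2=q_2\delta'$.

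The total mass $\sum_n\int\omega_n$ is at most $M_N'$, where $M_N'=4$ for $N<k$ and $M_N'=5N^2B_N$ otherwise. By \eqref{eq:tail}, $\sum_Nq_NM_N'\le5$.

A pass now draws $H$ and then either returns $(x,r)$, with probability $e^{-r}/6$, or chooses $N\ge1$, with probability $q_NM_N'/6$. In the latter case it makes $N$ calls as before and returns $(x_n,r')$ according to the subprobability $\omega_n(r')\,dr'/M_N'$. This last draw needs no further call. In all remaining cases the pass fails. The output measure of a pass is exactly $1/6$ times the transition law. By \eqref{eq:term} and Wald's identity, the expected number of calls is at most $4\,\E\mu+C\le C(a,b)\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:sens}}\label{app:sens}

Take $\vartheta=\pi/(1+b)$ and $\epsilon=\cos(b\vartheta)=-\cos\vartheta$. Then $1/(2\ell)\le\epsilon<1$, and $\Re\phi\ge\epsilon|\phi|$ on $\mathcal C_\vartheta$. In the units \eqref{eq:normal}, Lemma~\ref{lem:density} and Fubini's theorem give, on this contour,
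\[
u=\langle\mathcal U\rangle,\qquad
\mathcal U(z)=\E_x\int_0^\infty\phi(Y_t,z)e^{-\psi_t(z)}u_0(Y_t)\,dt .
\]
In terms of the original coefficients, $\phi=\rho\,(z/T)^\alpha/w$, and we keep $w$ fixed when differentiating. Each of the three derivatives multiplies $\phi$ by a factor $\Xi(z)\eta(x)$. For the perturbation of $\alpha$ we have $\Xi=\log(z/T)$. For that of $\rho$ we have $\Xi=1$. For $T\partial_T$ we have $\Xi=1$ and $\eta=-\alpha$.

Under small perturbations, $\Re\phi\ge c>0$ on the contour, and $\phi$ and its derivative are $\mathcal O(|z|)$. So we may differentiate under both integrals. This replaces $\mathcal U$ by
\[
\dot{\mathcal U}(z)=\Xi(z)\,\E_x\int_0^\infty\phi(Y_t,z)e^{-\psi_t(z)}
\Big(\eta(Y_t)-\int_0^t\eta(Y_s)\phi(Y_s,z)\,ds\Big)u_0(Y_t)\,dt .
\]

Fix $z\in\mathcal C_\vartheta$, and let $x_1,x_2,\dots$ be the states of $Y$ at the points of an independent Poisson process of rate $\kappa=K|z|^b/\epsilon$. Put $\zeta_j=\phi(x_j,z)/\kappa$ and $s_j=\epsilon|\zeta_j|/4$. Then $|\zeta_j|\le\epsilon$, so $s_j\le1/4$ and
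\[
|1-\zeta_j|^2\le1-\epsilon|\zeta_j|=1-4s_j\le(1-s_j)^4 .
\]
On reaching step $j$, stop with probability $s_j$. If $N$ is the last step, set
\[
V=u_0(x_N)\,\frac{\zeta_N}{s_N}\prod_{j<N}\frac{1-\zeta_j}{1-s_j},
\qquad
\dot V=\Xi(z)\,V\Big(\eta(x_N)-\sum_{j<N}\frac{\eta(x_j)\zeta_j}{1-\zeta_j}\Big).
\]
The product and the sum can be updated along the walk. We have $|V|\le4/\epsilon$ and
\[
|\dot V|\le|\Xi(z)|\Big(\frac4\epsilon+\frac{64}{3\epsilon^2}\sum_{j<N}s_j\prod_{i<N,\,i\ne j}(1-s_i)\Big)\le\frac{26\,|\Xi(z)|}{\epsilon^2},
\]
because the last sum is the probability of exactly one success in independent trials. Averaging over the stopping decisions gives $\E V=\E\sum_nu_0(x_n)\zeta_n\prod_{j<n}(1-\zeta_j)$, which equals $\mathcal U(z)$ by \eqref{eq:mecke}. Applying the Mecke formula twice gives $\E\dot V=\dot{\mathcal U}(z)$ in the same way. Since $s_j\ge\epsilon^2/(4K|z|^b)$, we also have $\E N\le4K|z|/\epsilon^2$.

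Finally, draw $z$ from $\mathcal C_\vartheta$ with law $Z^{-1}|e^z/z|\,|dz|$, where $1\le Z\le C\log(2\ell)$. Multiply $V$ and $\dot V$ by $Z/(2\pi)$ and by the phase of $e^z\,dz/(iz)$, and take real parts. The resulting estimators are unbiased. On the rays $|e^z|=e^{-\epsilon|z|}$, so
\[
\E|z|\le C\ell,\qquad Z^2\,\E|\Xi(z)|^2\le C\log^4(2\ell)\,(1+|\log T|)^2 .
\]
The bounds on the number of calls and on the second moments follow. \qed

\end{appendices}

\end{document}
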